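\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{One gradient step memorizes $dq/(2\ln(dq))$ Gaussians, and no more}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many randomly labeled Gaussians in $\reals^d$ can be memorized by one gradient step on the hidden layer of a depth two network with $q$ neurons. For $\ln d\ll q\ll d$ the answer is $(1+o(1))\frac{dq}{2\ln(dq)}$. The squared loss attains this number from orthogonal initialization, and no choice of loss, step size, activation or initialization exceeds it. The previous bound, due to Daniely, was $dq/\log^4 d$. In his setting, with the hinge loss, we prove $\Omega(dq/\ln d)$. We also extend the results to ReLU networks with a negative bias.
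\end{abstract}

\section{Introduction}

A function $h$ \emph{memorizes} a sample $(\x_1,y_1),\ldots,(\x_m,y_m)\in\reals^d\times\{\pm1\}$ if $y_ih(\x_i)>0$ for all $i$. A depth two network with $q$ hidden neurons has about $dq$ weights, and these can be set so as to memorize $\Omega(dq)$ points in general position \cite{baum,belm}. A long line of work asks how close gradient methods come to this. The first guarantees, such as \cite{du,oymak}, needed polynomially more weights than examples.

Several results lose only logarithmic factors. Daniely \cite{dan19} analyzed SGD from a special initialization that keeps the network in the neural tangent regime. Bubeck, Eldan, Lee and Mikulincer \cite{belm} reach relative squared error $\epsilon$ on well dispersed data with $O(\frac md\log\frac1\epsilon)$ neurons, by a boosting procedure that adds neurons in many rounds. Montanari and Zhong \cite{mz}, and for deep networks Bombari, Amani and Mondelli \cite{bam}, bound the least eigenvalue of the tangent kernel under poly-logarithmic over-parameterization. Closest to our work is Daniely's theorem \cite{dan20} that \emph{one} gradient step from orthogonal initialization memorizes $dq/\log^4 d$ Gaussians. We know of no better bound for one step.

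Here we find the capacity of one step, including its leading constant. The answer has the form of the classical $n/(2\ln n)$ law for Hebbian storage in Hopfield networks \cite{mprv}. In that law the learning rule is fixed and the field at a neuron is linear in the weights. Our networks are not linear in their weights, and our converse covers all losses and activations at once.

\paragraph{Main Results.}
Throughout, $\x_i\sim\cn(0,I_d)$, the $y_i$ are uniform signs, and all of these are independent. Asymptotic notation refers to $d\to\infty$, and $Z,Z'$ are independent standard Gaussians. The network and the step are
\[
h_W(\x)=\frac1{\sqrt q}\sum_{j=1}^qa_j\sigma(\inner{\bw_j,\x}),\qquad
W^+=W-\frac\eta m\sum_{i=1}^m\nabla_W\,\ell(h_W(\x_i),y_i),
\]
where $\ba\in\{\pm1\}^q$ and the matrix $W\in\reals^{q\times d}$, with rows $\bw_j$, are fixed before the sample is drawn. We call $\sigma$ \emph{admissible} if it is Lipschitz, non-constant, continuously differentiable outside a finite set, and $\E\sigma'(Z)=0$. On the finite set, $\sigma'$ may be defined arbitrarily. Every non-constant activation allowed in \cite{dan20} is admissible, the absolute value among them. We write $\nu=\E\sigma'(Z)^2$. As in \cite{dan20}, the \emph{hinge loss} is $\ell(\hat y,y)=(\ln d-\hat yy)_+$.

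\begin{theorem}\label{thm:hinge}
For every admissible $\sigma$ and $K\ge1$ there are $C_0,c_0>0$ for which the following holds. Suppose that $W$ has unit rows, $\|W\|\le K$, $|\sum_ja_j|\le K\sqrt q$, and
\[
C_0\sqrt{\ln d}\le\lambda\le c_0\min\left(\sqrt q,\sqrt{dq/m}\right).
\]
Take one step of size $\eta=\lambda m/d$ on the hinge loss. Then w.p. $1-o(1)$, $\min_iy_ih_{W^+}(\x_i)\ge\nu\lambda/2$.
\end{theorem}

The choice $\lambda=\ln d$ contains the theorem of \cite{dan20}. The choice $\lambda=C_0\sqrt{\ln d}$ memorizes $\Omega(dq/\ln d)$ examples as soon as $q$ exceeds a constant times $\ln d$. Orthogonality is not needed: independent uniform unit rows, with $q=O(d)$, satisfy the assumption on $W$ w.p. $1-o(1)$.

The next theorem gives the best constant, and treats the ReLU, which was left open in \cite{dan20}.

\begin{theorem}\label{thm:sharp}
Fix $0<\kappa<\frac12$ and let $m=\lfloor\kappa\,dq/\ln(dq)\rfloor$. Suppose that $W$ has orthonormal rows and $\sum_ja_j=0$. In each case below, for suitable deterministic values of $\eta$ and of the parameter in the loss, $h_{W^+}$ memorizes the sample w.p. $1-o(1)$.
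\begin{enumerate}
\item $\sigma$ is admissible, $q/\ln d\to\infty$, $q=o(d)$, and $\ell(\hat y,y)=\frac12(\hat y-By)^2$.
\item $\sigma(t)=q^{1/3}(t-b)_+$ where $\Pr(Z>b)=q^{-2/3}$, $\ln^4d\le q\le d/\ln^3d$, and $\ell(\hat y,y)=-\hat yy(\lambda+|\hat y|)$.
\end{enumerate}
If $\kappa$ is below an absolute constant, then the second case holds for the hinge loss as well.
\end{theorem}

The converse applies to any function of $W\x$ and to any update of outer product form.

\begin{theorem}\label{thm:converse}
Fix $0\le\gamma<\frac12$, let $c_\gamma=(\sqrt{1-\gamma}-\sqrt\gamma)^2$, and fix $\kappa>\frac1{2c_\gamma}$. Suppose that $\limsup q/d\le\gamma$ and $m\ge\kappa\,dq/\ln(dq)$. Let $W\in\reals^{q\times d}$ and the Borel functions $f:\reals^q\to\reals$ and $\beta:\reals^q\times\{\pm1\}\to\reals^q$ be arbitrary, possibly depending on $d$, and put
\[
W^+=W+\sum_{i=1}^m\beta(W\x_i,y_i)\,\x_i^T.
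\]
Then w.p. $1-o(1)$ there is an $i$ with $y_if(W^+\x_i)\le0$.
\end{theorem}

By the chain rule, a gradient step on $W$ has this form for every loss, step size and activation, and even with any number of fixed layers above $W$. Since $c_0=1$ in the notation of theorem \ref{thm:converse}, the constant $\frac12$ in theorem \ref{thm:sharp} is optimal. Likewise, the order $dq/\ln d$ in theorem \ref{thm:hinge} is optimal for $q\le0.49d$.

From \cite{dan20} we take the idea of separating an example's own gradient from the rest, and of controlling the rest through its operator norm and row norms. For the sharp constant, we choose a loss whose gradient compensates for the initial output, and we decouple the neurons by an inequality of Chen, Dafnis and Paouris \cite{cdp}. Sparse activity, which the bias $b$ produces, is an old device in associative memories \cite{willshaw}. The converse uses the part of $\x_i$ that is orthogonal to the rows of $W$. After the step, this part acts as Gaussian noise that hides the label.

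\paragraph{Open Questions.}
We do not know the exact constant when $q$ is proportional to $d$, and our converse does not cover $q\ge d/2$. We also do not know whether a convex loss attains the constant $\frac12$ for the biased ReLU, or whether the threshold is the same for non-Gaussian inputs.

\section{Proofs of theorems \ref{thm:hinge}, \ref{thm:sharp} and \ref{thm:converse}}

\subsection{Some Tail Inequalities}

We freely use concentration of Lipschitz functions of Gaussians, and the basic properties of sub-gaussian and sub-exponential variables \cite{vershynin}. We also use that for $q\le n$, the singular values of a $q\times n$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt n$ w.p. at least $1-2e^{-t^2/2}$ \cite{ds}.

\begin{lemma}\label{lem:net}
Let $(X_k,Y_k)\in\reals^{n_1}\times\reals^{n_2}$, $k\in[m]$, be i.i.d., and let $n=n_1+n_2$. Suppose that the projections of $X_1$ and $Y_1$ on unit vectors have sub-gaussian norm $O(1)$. Then w.p. at least $1-2e^{-n}$,
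$\|\sum_k(X_kY_k^T-\E X_kY_k^T)\|=O(\sqrt{mn}+n)$.
\end{lemma}
\begin{proof}
The norm is at most twice the maximum of the bilinear form over $\frac14$-nets of the two spheres, which give at most $9^n$ pairs. For each pair, the form is a sum of independent centered variables of sub-exponential norm $O(1)$. Apply Bernstein's inequality and a union bound.
\end{proof}

\begin{theorem}[Matrix concentration \cite{tropp16,tropp12}]\label{thm:matrix}
Let $S_1,\ldots,S_n$ be i.i.d. random matrices with at most $d$ rows and columns.
\begin{enumerate}
\item With $v=\max(\|\E S_1S_1^T\|,\|\E S_1^TS_1\|)$ and a universal constant $C$,
\[
\E\Big\|\sum_k(S_k-\E S_k)\Big\|\le C\sqrt{nv\ln d}+C\ln d\,\big(\E\max_k\|S_k\|^2\big)^{1/2}.
\]
\item If $0\preceq S_1\preceq tI$ and $\E S_1=I$, then for $0<\epsilon<1$, $\sum_kS_k\succeq(1-\epsilon)nI$ w.p. at least $1-de^{-\epsilon^2n/(2t)}$.
\end{enumerate}
\end{theorem}

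\begin{theorem}[{\cite[Theorem 1(i)]{cdp}}]\label{thm:cdp}
Let $X_1,\ldots,X_q$ be centered, jointly Gaussian vectors whose joint covariance $T$ satisfies $T\preceq p\diag(T_{11},\ldots,T_{qq})$, where $T_{jj}$ is the covariance of $X_j$. Then $\E\prod_jf_j(X_j)\le\prod_j(\E f_j(X_j)^p)^{1/p}$ for all measurable $f_j\ge0$.
\end{theorem}

\begin{lemma}\label{lem:dep}
In the setting of theorem \ref{thm:cdp}, let $Y_j$ be a real function of $X_j$, and let $Y=\sum_j(Y_j-\E Y_j)$.
\begin{enumerate}
\item If $|Y_j|\le c_j$, then $\Pr(|Y|\ge t)\le2\exp(-t^2/(2p\sum_jc_j^2))$.
\item If $\sum_j\E|Y_j|^k\le\frac{k!}2vc^{k-2}$ for all integers $k\ge2$, then $\Pr(|Y|\ge\sqrt{2vt}+ct)\le2e^{-t/p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Theorem \ref{thm:cdp} gives $\E e^{\theta(Y-s)}\le\big(e^{-p\theta s}\prod_j\E e^{p\theta(Y_j-\E Y_j)}\big)^{1/p}$. So the Chernoff bound for independent summands remains valid after raising it to the power $1/p$. The two statements are the bounds of Hoeffding and Bernstein \cite[Theorems 2.8 and 2.10]{blm}, modified in this way.
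\end{proof}

The mean output of a network depends only on its row norms. Namely, if $U$ has rows $\bu_j$ and $\Psi(t)=\E\sigma(tZ)$, then
\[
M(U):=\E_\x h_U(\x)=\frac1{\sqrt q}\sum_ja_j\Psi(\|\bu_j\|).
\]
If $\Psi$ is $O(1)$-Lipschitz, then $M$ is $O(1)$-Lipschitz in the Frobenius norm.

\begin{lemma}\label{lem:mean}
Let $\Psi$ be $O(1)$-Lipschitz and $\bu_j=\bw_j+\sum_{k=1}^mX_{jk}$, where for each $j$ the vectors $X_{jk}\in\reals^d$ are i.i.d. Suppose that $\E\|\bu_j\|^2=t_0^2\ge\frac14$ does not depend on $j$, that $\|\E\bu_j\|=O(1)$, and that
\[
m\|\E X_{j1}X_{j1}^T\|=O(1/d),\qquad m\E\|X_{j1}\|^4=O(1/d).
\]
Then $\E\big|M(U)-q^{-1/2}\Psi(t_0)\sum_ja_j\big|=O(\sqrt{q/d})$.
\end{lemma}
\begin{proof}
Fix $j$, let $X_k=X_{jk}-\E X_{jk}$, and let $\Gamma$ be the covariance of $X_1$. Then
\[
\|\bu_j\|^2=\|\E\bu_j\|^2+2\sum_k\inner{\E\bu_j,X_k}+\sum_k\|X_k\|^2+\sum_{k\ne l}\inner{X_k,X_l}.
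\]
The variances of the three random terms are at most $O(m\|\Gamma\|)$, $m\E\|X_1\|^4$ and $2m^2\tr\Gamma^2\le2d(m\|\Gamma\|)^2$. Each is $O(1/d)$. Hence $\E|\|\bu_j\|-t_0|\le2\E|\|\bu_j\|^2-t_0^2|=O(1/\sqrt d)$. Now sum over $j$.
\end{proof}

\subsection{Proof of theorem \ref{thm:hinge}}

For any loss, with $\ell'$ denoting the derivative in $\hat y$, we have $W^+=W+\diag(\ba)G$ where
\begin{equation}\label{eq:step}
G=\sum_{k=1}^mG^k,\qquad G^k=\frac{r_k}{d\sqrt q}\,\sigma'(W\x_k)\x_k^T,\qquad r_k=-\frac{\eta d}m\,\ell'(h_W(\x_k),y_k).
\end{equation}
We write $L=\sup|\sigma'|$ and $\omega_\rho(t)=\sup_{|s|\le\rho}|\sigma'(t+s)-\sigma'(t)|$.

In this subsection $c_0\le1\le C_0$, and implicit constants depend only on $\sigma$ and $K$. The assumptions give $m\le dq$, and $(C_0/c_0)^2\ln d\le q=\|W\|_F^2\le K^2d$. The function $h_W$ is $O(1)$-Lipschitz with mean $O(1)$. So w.p. $1-o(1)$ we have $\max_k|h_W(\x_k)|=O(\sqrt{\ln d})$, and then $r_k=\lambda y_k$ for all $k$. We may therefore analyze \eqref{eq:step} with $r_k=\lambda y_k$.

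\begin{lemma}\label{lem:rest1}
W.p. $1-o(1)$, for every $i$ the matrix $\tilde G=G-G^i$ satisfies $\|\tilde G\|=O(c_0)$ and $|M(W+\diag(\ba)\tilde G)|\le\sqrt{\ln d}$.
\end{lemma}
\begin{proof}
The coordinates of $W\x$ are standard Gaussians, and they satisfy the hypothesis of theorem \ref{thm:cdp} with $p=K^2$. As $\E\sigma'(Z)=0$, lemma \ref{lem:dep} shows that the projections of $\sigma'(W\x)$ have sub-gaussian norm $O(1)$. By lemma \ref{lem:net}, w.p. $1-o(1)$,
\[
\|G\|=O\left(\lambda\frac{\sqrt{md}+d}{d\sqrt q}\right)=O(c_0).
\]
Next, apply lemma \ref{lem:mean} with $X_{jk}$ equal to $a_j$ times the $j$'th row of $G^k$. These vectors are centered, and
\[
m\|\E X_{j1}X_{j1}^T\|\le\frac{m\lambda^2L^2}{d^2q}\le\frac{L^2}d,\qquad m\E\|X_{j1}\|^4\le\frac{3m\lambda^4L^4}{d^2q^2}\le\frac{3L^4}d.
\]
By rotation invariance $t_0$ does not depend on $j$, and $1\le t_0=O(1)$. Thus $\E|M(W+\diag(\ba)G)|=O(1)$, and this quantity is at most $\frac12\sqrt{\ln d}$ in absolute value w.p. $1-o(1)$. Finally, w.p. $1-o(1)$ all $i$ satisfy $\|G^i\|_F\le2\lambda L/\sqrt d=O(c_0)$, so removing $G^i$ changes the norm and $M$ by $O(c_0)$.
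\end{proof}

\begin{proof}[Proof of theorem \ref{thm:hinge}]
The conclusion of lemma \ref{lem:rest1} for index $i$ involves only the other examples. It is therefore enough to fix $i$, condition on other examples for which that conclusion holds, and bound the failure probability at $(\x,y)=(\x_i,y_i)$ by $o(1/m)$. Let $U=W+\diag(\ba)\tilde G$. Since $h_U$ is $O(1)$-Lipschitz, $|h_U(\x)|=O(\sqrt{\ln d})$ w.p. $1-o(1/m)$. For large $C_0$, the theorem then follows from the next claim.

\begin{claim}
If $c_0$ is small enough, then $y(h_{W^+}(\x)-h_U(\x))\ge0.6\nu\lambda$ w.p. $1-o(1/m)$.
\end{claim}
Let $z_j$ and $e_j$ be the coordinates of $W\x$ and $\diag(\ba)\tilde G\x$, and let $\delta_j=\frac{\lambda y\|\x\|^2}{d\sqrt q}\sigma'(z_j)$. The $j$'th coordinate of $W^+\x$ is $z_j+e_j+a_j\delta_j$. Therefore
\begin{equation}\label{eq:D}
y(h_{W^+}(\x)-h_U(\x))=\frac{\lambda\|\x\|^2}d\cdot\frac1q\sum_j\sigma'(z_j)D_j,\qquad D_j=\int_0^1\sigma'(z_j+e_j+ta_j\delta_j)\,dt.
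\end{equation}
By dominated convergence we can fix $\rho>0$, depending only on $\sigma$, with $L\,\E\omega_\rho(Z)\le0.1\nu$. By lemma \ref{lem:dep} and Gaussian concentration,
\[
\frac1q\sum_j\big(\sigma'(z_j)^2-L\omega_\rho(z_j)\big)\ge0.8\nu,\qquad\sum_je_j^2=O(c_0^2q),\qquad0.9\le\frac{\|\x\|^2}d\le2,
\]
except w.p. $O(e^{-\Omega(q)})$. This is $o(1/m)$ for small $c_0$.

For small $c_0$ we also have $|\delta_j|\le2Lc_0\le\rho/2$. If $|e_j|\le\rho/2$, it follows that $\sigma'(z_j)D_j\ge\sigma'(z_j)^2-L\omega_\rho(z_j)$. There are $O(c_0^2q)$ other indices, and for them the same inequality holds after subtracting $2L^2$ from the right side. So for small $c_0$ the average in \eqref{eq:D} is at least $0.7\nu$. This proves the claim and the theorem.
\end{proof}

\subsection{Proof of theorem \ref{thm:sharp}}

We treat the two cases together. In case 1 we rescale $\sigma$ so that $\nu=1$, which only rescales $B$ and $\eta$, and we set $b=1$. In case 2 we put $\sigma'(b)=0$. There $\nu=1$, $L=q^{1/3}$, $b\to\infty$ and $b=O(\sqrt{\ln d})$. Let $\mu=\E\sigma'(Z)$, which is $0$ in case 1 and $q^{-1/3}$ in case 2, and let $\psi=\sigma'-\mu$. In both cases
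\begin{equation}\label{eq:L}
L^2\ln d=o(q).
\end{equation}
The first lemma contains everything we need about a single neuron.

\begin{lemma}\label{lem:neuron}
For each fixed $\vartheta\in(0,\frac1{10}]$ there are constants $A,R$, both tending to $1$ as $\vartheta\to0$, with the following property. Let $\tau=\vartheta/b$ and $\rho=o(1/b)$. Let $e=cZ+\tau'Z'$ with $c=o(\tau/b)$ and $\tau'=(1+o(1))\tau$, and let $\Delta=\sigma(Z+e)-\sigma(Z)$. Then
\begin{enumerate}
\item $\E\sigma'(Z)\sigma'(Z+e)=A+o(1)$, $\E\sigma'(Z+e)^2=O(1)$ and $\E\omega_\rho(Z+e)^2=o(1)$.
\item $\E\Delta^2=(R+o(1))\tau^2$.
\item For large $d$ and all $k\ge2$, $\E|\Delta|^k+\E|\sigma(Z)|^k\le k!(C/b)^kL^{k-2}$, with $C$ independent of $\vartheta$.
\item $\E\psi(Z)^2Z^2=O(b^2)$, and $\Psi$ is $O(1)$-Lipschitz on $[0,\frac65]$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case 1, take $A=\E\sigma'(Z)\sigma'(Z+\vartheta Z')$ and $R=\vartheta^{-2}\E(\sigma(Z+\vartheta Z')-\sigma(Z))^2$. The bounds hold because $\sigma$ is Lipschitz. The limits follow by dominated convergence, because $\sigma'$ is bounded and almost everywhere continuous.

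In case 2, write $Z=b+s/b$ and $Z+e=b+s'/b$, and let $\varphi$ be the standard Gaussian density. Then $L^2$ times the density of $s$ is
\[
\frac{\varphi(b)}{b\Pr(Z>b)}\,e^{-s-s^2/(2b^2)}.
\]
This is at most $2e^{-s}$ and tends to $e^{-s}$. Also $s'=s+cb^2+cs+b\tau'Z'$ tends to $s+\vartheta Z'$, and $|s'-s|\le\frac{1+|s|}2+|Z'|$ for large $d$. In these variables
\[
\sigma(Z)=\tfrac Lbs_+,\quad\Delta=\tfrac Lb(s'_+-s_+),\quad\sigma'(Z+e)=L1_{s'>0},\quad\omega_\rho(Z+e)\le L1_{|s'|\le b\rho}.
\]
All of these vanish unless $s\ge-3-2|Z'|$. On that region, $\exp(\frac{1+|s|}2+|Z'|-s)$ is integrable with respect to $ds$ and the law of $Z'$. Together with $t^k\le k!e^t$ this gives item 3. Dominated convergence gives items 1 and 2, with
\[
A=\int_0^\infty\Pr(s+\vartheta Z'>0)e^{-s}ds,\qquad R=\frac1{\vartheta^2}\int_{\reals}\E\big((s+\vartheta Z')_+-s_+\big)^2e^{-s}ds.
\]
As $\vartheta\to0$, both tend to $\int_0^\infty e^{-s}ds=1$, again by dominated convergence. For item 4, we have $\E\sigma'(Z)^2Z^2\le2\int_0^\infty(b+s/b)^2e^{-s}ds=O(b^2)$. Moreover $\Psi'(t)=L\varphi(b/t)=O(\sqrt b\,e^{b^2/4-b^2/(2t^2)})$, which is bounded for $t\le\frac65$.
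\end{proof}

Since $\kappa<\frac12$, we can fix $\vartheta$ so small that $A,R\in[\frac12,2]$ and $A>\sqrt{2\kappa R}$. We use the same $\vartheta$ for all $\kappa\le\frac14$. From now on, implicit constants may depend on $\vartheta$ and $\kappa$. Set
\begin{equation}\label{eq:lambda}
\lambda=\tau\sqrt{dq/m}=\Theta(\sqrt{\ln d}/b),\qquad\text{so that}\qquad\tau\sqrt{2\ln m}\le\sqrt{2\kappa}\,\lambda.
\end{equation}
For the squared loss take $B=A\lambda$ and $\eta=m/(Ad)$. For the loss of case 2 take $\eta=m/d$, and for the hinge loss take $\eta=\lambda m/d$. The coefficient of an example $(\x,y)$ in \eqref{eq:step} is then, respectively,
\begin{equation}\label{eq:r}
r=\lambda y-h_W(\x)/A,\qquad r=y(\lambda+2|h_W(\x)|),\qquad r=\lambda y,
\end{equation}
where the last formula requires $|h_W(\x)|<\ln d$. In all three cases $|r-\lambda y|\le2|h_W(\x)|$.

After a rotation, $W=(I_q\ 0)$, and we write $\x=(\z,\bu)$ with $\z=W\x$. Call an example \emph{typical} if
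\[
|h_W(\x)|\le C_1\sqrt{\ln d}/b,\qquad\|\z\|^2\le2q,\qquad\|\sigma'(\z)\|^2\le2q,\qquad\big|\|\x\|^2/d-1\big|\le d^{-1/3}.
\]
We have $\E h_W(\x)=0$, as $\sum_ja_j=0$. By Bernstein's inequality, lemma \ref{lem:neuron} and \eqref{eq:L}, an example is typical w.p. at least $1-d^{-100}$, for a constant $C_1$ that depends on neither $\kappa$ nor $\vartheta$. So all examples are typical w.p. $1-o(1)$, and we may take \eqref{eq:r} as the definition of $r$. A typical example has $|r|=O(\lambda)$ and $\|\psi(\z)\|=O(\sqrt q)$. The theorem reduces to the following lemma.

\begin{lemma}\label{lem:main}
W.p. $1-o(1)$, $\max_i|h_{W^+}(\x_i)-h_W(\x_i)-Ar_i|\le(\sqrt{2\kappa R}+o(1))\lambda$.
\end{lemma}

Indeed, for the first two losses $y_i(h_W(\x_i)+Ar_i)\ge A\lambda$, and $A>\sqrt{2\kappa R}$. For the hinge loss, typicality gives $y_i(h_W(\x_i)+Ar_i)\ge(A-C_1\sqrt\kappa/\vartheta)\lambda$, which suffices when $\kappa$ is below an absolute constant.

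To prove lemma \ref{lem:main}, we first split off the part of the gradient that is common to all neurons. Write $G=H+\mathbf 1\bv^T$, where $H=\sum_kH^k$, $\bv=\sum_k\bv^k$, and
\[
H^k=\frac{r_k}{d\sqrt q}\psi(\z_k)\x_k^T,\qquad\bv^k=\frac{\mu r_k}{d\sqrt q}\x_k.
\]

\begin{lemma}\label{lem:rest2}
There is a sequence $\epsilon_d\to0$ such that w.p. $1-o(1)$, for every $i$, $\tilde H=H-H^i$ and $\tilde\bv=\bv-\bv^i$ satisfy
\[
\|\tilde HW^T\|\le\frac{\epsilon_d\tau}b,\quad\|\tilde H\tilde H^T-\tau^2I\|\le\epsilon_d\tau^2,\quad|M(W+\diag(\ba)\tilde H)|\le\epsilon_d\lambda,\quad\|\tilde\bv\|\le q^{-0.3}\tau.
\]
\end{lemma}
\begin{proof}
We first prove the estimates, in probability, for $H$ and $\bv$. Each function of a single example whose expectation we bound below has $L^2$ norm $O(d^{10})$. By Cauchy--Schwarz, atypical examples contribute $O(d^{-40})$ to such an expectation. This is negligible even after multiplying by $m$, and we omit it. Let $H=(H_1\ H_2)$, where $H_1=HW^T$.

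\emph{The block $H_1$ in case 1.} Put $\bar\sigma=\sigma-\E\sigma(Z)$, so that $h_W(\x)=q^{-1/2}\sum_ja_j\bar\sigma(z_j)$. The variables $\bar\sigma(z_j)$, $\psi(z_j)$ and $z_j$ are centered, and independent across $j$. Hence $\E h_W(\x)\psi(z_j)z_l=0$ for $l\ne j$, and
\[
\E H=-\frac{m\chi}{A\,dq}\diag(\ba)W,\qquad\chi=\E\bar\sigma(Z)\psi(Z)Z.
\]
This matrix has norm $O(1/\ln d)=o(\tau)$. Apply lemma \ref{lem:net} to $X=1_{\rm typical}\,r\psi(\z)/\lambda$ and $Y=\z$. W.p. $1-o(1)$ it gives
\[
\|H_1-\E H_1\|=O\left(\lambda\frac{\sqrt{mq}+q}{d\sqrt q}\right)=O(\tau\sqrt{q/d})=o(\tau).
\]

\emph{The block $H_1$ in case 2.} Here $r$ is odd in $y$, so $\E H=0$. Apply theorem \ref{thm:matrix} to $S=r\psi(\z)\z^T$. Since $\E\psi(\z)\psi(\z)^T=(1-\mu^2)I$, we have $v=O(\lambda^2q)$. Also $\|S\|=O(\lambda q)$ on typical examples. Therefore
\[
\E\|H_1\|=O\left(\lambda\frac{\sqrt{mq\ln d}+q\ln d}{d\sqrt q}\right)=O\left(\tau\sqrt{\frac{q\ln d}d}\right)=O\left(\frac\tau{\ln d}\right)=o(\tau/b).
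\]

\emph{The block $H_2$.} Given all the pairs $(\z_k,y_k)$, the matrix $H_2$ is distributed as $\Sigma^{1/2}\Xi/(d\sqrt q)$. Here $\Sigma=\sum_kr_k^2\psi(\z_k)\psi(\z_k)^T$, and $\Xi$ is a $q\times(d-q)$ standard Gaussian matrix. For a unit vector $\bw\in\reals^q$, expanding the product and using independence gives
\[
\E\,h_W(\x)^2\inner{\psi(\z),\bw}^2\le3\,\E h_W(\x)^2+\tfrac1q\E\bar\sigma(Z)^2\psi(Z)^2=O(1/b^2)=o(\lambda^2).
\]
As $|r-\lambda y|\le2|h_W(\x)|$, it follows that $\|\E\Sigma-m\lambda^2I\|=o(m\lambda^2)$. Theorem \ref{thm:matrix}, now with $v=O(\lambda^4q)$, gives
\[
\E\|\Sigma-\E\Sigma\|=O\big(\lambda^2(\sqrt{mq\ln d}+q\ln d)\big)=o(m\lambda^2).
\]
Since $q=o(d)$, we have $\|\Xi\Xi^T-dI\|=o(d)$ in probability. Thus $\|H_2H_2^T-\tau^2I\|=o(\tau^2)$ in probability, and the same holds for $HH^T=H_1H_1^T+H_2H_2^T$.

\emph{The mean.} By the last estimate, w.p. $1-o(1)$ the rows of $W+\diag(\ba)H$ have norm at most $1.1+o(1)$. We may therefore replace $\Psi(t)$ by $\Psi(\min(t,\frac65))$, which is $O(1)$-Lipschitz. We apply lemma \ref{lem:mean} with $X_{jk}$ equal to $a_j$ times the $j$'th row of $H^k$. The expected rows have norm $1+o(1)$. By lemma \ref{lem:neuron}, \eqref{eq:L} and $\E\psi(Z)^4=O(L^2)$,
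\[
m\|\E X_{j1}X_{j1}^T\|=O\left(\frac{\tau^2b^2}d\right)=O(1/d),\qquad m\E\|X_{j1}\|^4=O\left(\frac{\tau^2\lambda^2L^2}{dq}\right)=O(1/d).
\]
To see that the row norms have a common law, consider the permutations of $[q]$ that take $\ba$ to $\pm\ba$. They act transitively, as $\sum_ja_j=0$. Apply one of them to the coordinates of every $\z_k$, and multiply every $y_k$ by the corresponding sign. This preserves the law of the sample, multiplies every $r_k$ by that sign, and permutes the row norms accordingly. So lemma \ref{lem:mean} applies, and gives $\E|M(W+\diag(\ba)H)|=O(\sqrt{q/d})=o(\lambda)$.

\emph{The common part.} In case 1, $\bv=0$. In case 2 the vectors $\bv^k$ are centered, so $\E\|\bv\|^2=O(\mu^2\tau^2)$, and $\mu=o(q^{-0.3})$.

Finally, if example $i$ is typical, then $\|H^i\|_F=O(\lambda/\sqrt d)=o(\tau/b)$ and $\|\bv^i\|=O(\mu\tau)$. So the four estimates survive the removal of any one example.
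\end{proof}

\begin{proof}[Proof of lemma \ref{lem:main}]
As before, fix $i$ and condition on other examples for which $\tilde H$ and $\tilde\bv$ satisfy lemma \ref{lem:rest2}. Write $\x$ and $r$ for $\x_i$ and $r_i$. Let $e_j$ be the coordinates of $\diag(\ba)\tilde H\x$, and let $U=W+\diag(\ba)\tilde H$.

The covariance of the Gaussian vector $(z_j,e_j/\tau)_{j\in[q]}$ is within $o(1)$ of $I_{2q}$ in operator norm. Hence lemma \ref{lem:dep} applies to the pairs $(z_j,e_j)$ with $p=1+o(1)$. Moreover, each pair is distributed as $(Z,e)$ in lemma \ref{lem:neuron}, with error terms that are uniform in $j$. The lemma follows by adding the estimates in the next two claims.

\begin{claim}
W.p. $1-o(1/m)$, $|h_U(\x)-h_W(\x)|\le(\sqrt{2\kappa R}+o(1))\lambda$.
\end{claim}
The difference is the sum of $Y_j=a_j(\sigma(z_j+e_j)-\sigma(z_j))/\sqrt q$, and its mean is $M(U)=o(\lambda)$. By lemma \ref{lem:neuron}, the second part of lemma \ref{lem:dep} applies with $v=(R+o(1))\tau^2$ and $c=O(L/(b\sqrt q))$. Take $t=p\ln m+\sqrt{\ln m}$, so that $e^{-t/p}=o(1/m)$. By \eqref{eq:lambda}, $\sqrt{2vt}\le(\sqrt{2\kappa R}+o(1))\lambda$. By \eqref{eq:L}, $ct=o(\lambda)$. The claim follows.

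\begin{claim}
W.p. $1-o(1/m)$, $h_{W^+}(\x)-h_U(\x)=Ar+o(\lambda)$.
\end{claim}
Let $\zeta=\inner{\tilde\bv,\x}$ and $\delta_j=\zeta+\frac{r\|\x\|^2}{d\sqrt q}\sigma'(z_j)$. The $j$'th coordinate of $W^+\x$ is $z_j+e_j+a_j\delta_j$. With $D_j$ defined as in \eqref{eq:D},
\begin{equation}\label{eq:own}
h_{W^+}(\x)-h_U(\x)=\frac{r\|\x\|^2}d\cdot\frac1q\sum_j\sigma'(z_j)D_j+\frac\zeta{\sqrt q}\sum_jD_j.
\end{equation}
W.p. $1-o(1/m)$ the example is typical and $|\zeta|\le q^{-1/4}\lambda$. In case 1 we even have $\zeta=0$, and in case 2, $bq^{-1/4}\lambda=o(1)$. Together with \eqref{eq:L}, this gives $\max_j|\delta_j|\le\rho$ for a deterministic $\rho=o(1/b)$. Hence $|D_j-\sigma'(z_j+e_j)|\le\omega_\rho(z_j+e_j)$.

The variables $\sigma'(z_j)\sigma'(z_j+e_j)$, $\sigma'(z_j+e_j)^2$ and $\omega_\rho(z_j+e_j)^2$ are bounded by $4L^2$ and have first absolute moment $O(1)$. By the second part of lemma \ref{lem:dep}, w.p. $1-o(1/m)$ their averages over $j$ are within $O(\sqrt{L^2\ln d/q})=o(1)$ of their means. These averages are therefore $A+o(1)$, $O(1)$ and $o(1)$, respectively. By Cauchy--Schwarz, $\frac1q\sum_j\sigma'(z_j)D_j=A+o(1)$. So the first term of \eqref{eq:own} is $Ar+o(\lambda)$.

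The second term is present only in case 2, where $\sigma'$ and $\omega_\rho$ take values in $\{0,L\}$. There
\[
\sum_j|D_j|\le\frac1L\sum_j\big(\sigma'(z_j+e_j)^2+\omega_\rho(z_j+e_j)^2\big)=O(q^{2/3}),
\]
so this term is $O(q^{-1/12}\lambda)$.
\end{proof}

\subsection{Proof of theorem \ref{thm:converse}}

After a rotation, the rows of $W$ are supported on the first $q$ coordinates. Write $\x=(\z,\bu)\in\reals^q\times\reals^{d-q}$, and regard $\beta$ as a function of $(\z,y)$. Let $\beta_k=\beta(\z_k,y_k)$ and $m_0=\lceil\kappa\,dq/\ln(dq)\rceil\le m$. Fix $\epsilon\in(0,1)$ such that
\[
\Lambda:=\frac{1+\epsilon}{(1-\epsilon)^3\kappa c_\gamma}<2.
\]
A quantity is \emph{negligible} if it is $O(d^{-k})$ for every fixed $k$. All estimates below are uniform in $W$, $f$ and $\beta$.

We first show that, for a constant fraction of the inputs, an example's own contribution can be imitated by a short shift of $\bu$. Since $\beta$ need not have any moments, we use a truncated covariance of the kind introduced by Maronna \cite{maronna}.

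\begin{lemma}\label{lem:shift}
There is a set $\cg\subset\reals^q$ with $\Pr(\z\in\cg)\ge\epsilon/2$ such that for each $n\ge m_0-2$, except with negligible probability, the matrix $Q=\sum_{k=1}^n\beta_k\bu_k^T$ has the following property. For all $\z\in\cg$ and $y=\pm1$ the equation $Q\theta=\beta(\z,y)$ is solvable, and its least norm solutions $\theta(\z,y)$ satisfy
\[
\frac{d^2}2\big(\|\theta(\z,1)\|^2+\|\theta(\z,-1)\|^2\big)\le\Lambda\ln(dq).
\]
\end{lemma}
\begin{proof}
For $S\succeq0$ let $\|\bv\|_S^2=\sup_\bw(2\inner{\bw,\bv}-\bw^TS\bw)$. This equals $\bv^TS^{-1}\bv$ on the range of $S$, is infinite elsewhere, and is decreasing in $S$. Define
\[
\Gamma(\z)=\frac12\sum_{y=\pm1}\beta(\z,y)\beta(\z,y)^T,\quad\xi_S(\z)=\frac12\sum_{y=\pm1}\|\beta(\z,y)\|_S^2,\quad w_S(\z)=\min\left(1,\frac{2q}{\xi_S(\z)}\right).
\]
We construct $S\succeq0$ with
\begin{equation}\label{eq:fixed}
S=\E[w_S\Gamma],\qquad\E\min(\xi_S,2q)\le q.
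\end{equation}
By dominated convergence, $1+\E\min(\tr\Gamma,2qt)\le t$ for some large $t$. Put $S_0=tI$ and $S_{l+1}=\frac1{l+1}I+\E[w_{S_l}\Gamma]$. The choice of $t$ gives $S_1\preceq S_0$. As $w_S$ is increasing in $S$, induction gives $S_{l+1}\preceq S_l$ for all $l$. Each $S_l$ is invertible, and
\[
\E\min(\xi_{S_l},2q)=\tr\big(S_l^{-1}\E[w_{S_l}\Gamma]\big)\le\tr(S_l^{-1}S_{l+1})\le q.
\]
Let $S=\lim S_l$. Exchanging two suprema shows that $\xi_{S_l}\uparrow\xi_S$, and so $w_{S_l}\downarrow w_S$. Dominated convergence now gives \eqref{eq:fixed}.

Let $\cg=\{\z:\xi_S(\z)\le(1+\epsilon)q\}$. By Markov's inequality, $\Pr(\z\notin\cg)\le\frac1{1+\epsilon}\le1-\frac\epsilon2$.

If $w_S(\z_k)>0$, then $\beta_k$ is in the range of $S$. On this range, the matrices $w_S(\z_k)S^{-1/2}\beta_k\beta_k^TS^{-1/2}$ have mean $I$ and norm at most $4q$. Since $n/q=\Omega(d/\ln d)$, theorem \ref{thm:matrix} gives, except with negligible probability,
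\[
\Sigma:=\sum_{k=1}^n\beta_k\beta_k^T\succeq\sum_{k=1}^nw_S(\z_k)\beta_k\beta_k^T\succeq(1-\epsilon)nS.
\]
Given the pairs $(\z_k,y_k)$, the matrix $Q$ is distributed as $\Sigma^{1/2}\Xi$, with $\Xi$ a $q\times(d-q)$ standard Gaussian matrix. Except with negligible probability, $\Xi\Xi^T\succeq(1-\epsilon)c_\gamma dI$, and hence $QQ^T\succeq(1-\epsilon)^3c_\gamma dm_0S$. The lemma follows, because $\|\bv\|_{QQ^T}^2=\inf\{\|\theta\|^2:Q\theta=\bv\}$.
\end{proof}

The next lemma will let us ignore the interaction between two examples, although $f$ need not be continuous.

\begin{lemma}\label{lem:change}
Let $\g\sim\cn(0,I_n)$, let $E\subset\reals^n$ be a subspace of dimension at most $4$, and let $\phi:\reals^n\to E$ be Borel. Suppose that on a closed set $\ck$, the map $\phi$ is $d^{-1/3}$-Lipschitz and has norm at most $d^{-1/3}$. Then, uniformly over Borel sets $F$, and up to a negligible additive error,
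\[
\Pr(\g+\phi(\g)\in F)=(1+o(1))\Pr(\g\in F)+O(\Pr(\g\notin\ck)).
\]
\end{lemma}
\begin{proof}
By Kirszbraun's extension theorem, followed by projection onto a ball, we can change $\phi$ outside $\ck$ so that both bounds hold everywhere. This changes the left side by at most $\Pr(\g\notin\ck)$. Now $\g\mapsto\g+\phi(\g)$ is a bi-Lipschitz bijection, and a change of variables gives
\[
\Pr(\g\in F)=\E\big[1_F(\g+\phi(\g))J(\g)\big],\qquad J(\g)=e^{-\inner{\g,\phi(\g)}-\|\phi(\g)\|^2/2}\det(I+D\phi(\g)).
\]
The derivative $D\phi$ has rank at most $4$, so the determinant is $1+o(1)$. Let $\g_E$ be the projection of $\g$ on $E$. If $\|\g_E\|\le\ln d$, then $J=1+o(1)$. Since $J\le2e^{\|\g_E\|}$ always, the event $\|\g_E\|>\ln d$ has a negligible contribution, with or without the weight $J$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:converse}]
Let $F_i$ be the event that $\z_i\in\cg$ and $y_if(W^+\x_i)\le0$, and let $p_i$ be its conditional probability given the other examples. Fix $0<\delta<1-\Lambda/2$, and let $p_0=(dq)^{-1+\delta}$. We will apply the second moment method to the variables $X_i=1_{F_i}/\max(p_i,p_0)$.

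Condition on examples $3,\ldots,m$, and write $W+\sum_{k\ge3}\beta_k\x_k^T=(P\ \,Q)$, where $P$ has $q$ columns. Assume that $Q$ has the property in lemma \ref{lem:shift}. For a fresh example $(\z,\bu,y)$, define
\[
p=\Pr\Big(\z\in\cg\text{ and }y\,f\big(P\z+Q(\bu+d\,\theta(\z,y))\big)\le0\Big).
\]

\begin{claim}\label{cl:one}
For large $d$, $p\ge2p_0$.
\end{claim}
Fix $\z\in\cg$ and write $\theta_\pm=\theta(\z,\pm1)$. Every value of $f$ is an error for at least one of the two labels. So the error probability given $\z$ is at least half the integral of the minimum of the densities of $\cn(d\theta_+,I)$ and $\cn(d\theta_-,I)$. This equals
\[
\Pr\big(Z>\tfrac d2\|\theta_+-\theta_-\|\big)\ge\Pr\big(Z>\sqrt{\Lambda\ln(dq)}\big)=(dq)^{-\Lambda/2-o(1)}.
\]
Multiplying by $\Pr(\z\in\cg)\ge\epsilon/2$ proves the claim.

\begin{claim}\label{cl:two}
The conditional probability of $F_1\cap F_2$ is $(1+o(1))p^2$. Also, $p_1=(1+o(1))p$ whenever $\z_2\in\cg$ and $\|\x_2\|\le2\sqrt d$.
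\end{claim}
Fix $y_1,y_2$ and $\z_1,\z_2\in\cg$, and let $\theta_i=\theta(\z_i,y_i)$, so that $\|\theta_i\|=O(\sqrt{\ln d}/d)$. Then
\[
W^+\x_1=P\z_1+Q(\bu_1+\phi_1+d\theta_1),\qquad\phi_1=(\|\x_1\|^2-d)\theta_1+\inner{\x_1,\x_2}\theta_2,
\]
and symmetrically for $\x_2$. The map $\phi=(\phi_1,\phi_2)$ of $\g=(\bu_1,\bu_2)$ takes values in a subspace of dimension at most $4$. Let $\ck$ be the set on which $|\|\x_1\|^2-d|$, $|\|\x_2\|^2-d|$ and $|\inner{\x_1,\x_2}|$ are all at most $\sqrt d\ln d$. On $\ck$ we have $\|\phi\|=O(\ln^{3/2}d/\sqrt d)$. On the larger convex set where $\|\x_1\|,\|\x_2\|\le2\sqrt d$, the map $\phi$ is $O(\sqrt{\ln d/d})$-Lipschitz. So lemma \ref{lem:change} allows us to delete $\phi$, after which the two events are independent.

Now average over $(\z_1,y_1,\z_2,y_2)$. The average of $\Pr(\g\notin\ck)$ is negligible, and negligible terms are $o(p^2)$ by claim \ref{cl:one}. This proves the first statement. For the second, fix all of example $2$ and repeat the argument with $\g=\bu_1$ and $\phi=\phi_1$, omitting the condition on $\|\x_2\|$ from $\ck$.

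\medskip
We now remove the conditioning. Since $X_1X_2\le p_0^{-2}\le d^4$, events of negligible probability contribute $o(1)$ to $\E X_1X_2$. We may thus assume that $Q$ is as above and that $\|\x_1\|,\|\x_2\|\le2\sqrt d$. On $F_1\cap F_2$, claim \ref{cl:two} and symmetry then give $p_1p_2=(1+o(1))p^2$. By the first part of that claim,
\[
\E X_1X_2\le1+o(1).
\]
By the definition of $p_1$, we have $\E X_1^2\le1/p_0$ and $\E X_1\ge\Pr(p_1\ge p_0)$. To bound the last probability, form $P$ and $Q$ from examples $2,\ldots,m$ instead. The proofs of claim \ref{cl:one} and of the second part of claim \ref{cl:two} apply with $\phi_1=(\|\x_1\|^2-d)\theta_1$. They show that $p_1\ge p_0$ whenever this $Q$ has the property in lemma \ref{lem:shift}. Hence $\E X_1\ge1-o(1)$.

Finally, let $X=\sum_{i=1}^{m_0}X_i$. The examples are exchangeable and $m_0p_0\to\infty$, so
\[
\Pr(X>0)\ge\frac{(\E X)^2}{\E X^2}\ge\frac{1-o(1)}{1+o(1)+1/(m_0p_0)}=1-o(1).
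\]
If $X>0$, then some $F_i$ occurs, and example $i$ is not memorized.
\end{proof}

\end{document}
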